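\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\N}{\mathsf{N}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Q}{\bm{\mathcal{Q}}}
\newcommand{\Xs}{\bm{\mathcal{X}}_{ss}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\BC}{\mathrm{BC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Binary Best-Response Dynamics with Distinct Thresholds: A Counting Proof that Fluctuations Vanish with Population Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
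\maketitle

\begin{abstract}
A \emph{coordinator} takes an action when enough others do, and an \emph{anticoordinator} takes it when few others do. A population containing both may never settle under asynchronous best response. Aghaeeyan and Ramazi showed that, in a well-mixed population with fixed subpopulation proportions and nondegenerate thresholds, the invariant measures concentrate on the equilibria of the mean dynamics as the population size $\N$ grows. Their proof combines stochastic approximation theory with a global stability analysis of a differential inclusion. We give a short proof by counting. We use their update rule, in which agents do not count themselves, and assume only that the thresholds of any two subpopulations differ by more than $1/\N$. We show that every state leads to an absorbing state, and that every absorbing state is within $1/\N$ of an equilibrium of the mean dynamics. Their theorem follows, and perpetual fluctuations turn out to be impossible at such population sizes. Under their nondegeneracy assumption and for large $\N$, the argument also covers self-counting agents and the other tie-breaking rules they consider, with fluctuations of amplitude at most $2/\N$.
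\end{abstract}

\section{Introduction}
Many everyday choices have two options and are revised as others make theirs: whether to adopt a technology, to volunteer, or to be vaccinated. Some people take such an action once it is common enough, and others only while it is rare enough. The former are called \emph{coordinators} and the latter \emph{anticoordinators}. Both are described by threshold rules \cite{granovetter}, which are the best responses in two-strategy matrix games \cite{pnas}.

A finite population of just one of the two kinds equilibrates under random asynchronous updates \cite{pnas}. A mixed population may have no equilibrium. Its equilibria were characterized in the well-mixed case in \cite{vanelli}, and sufficient conditions for their existence and reachability on networks were given in \cite{arditti,cao}. Sets in which a well-mixed population fluctuates forever were constructed in \cite{roohi}.

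Aghaeeyan and Ramazi \cite{source} studied these fluctuations in growing populations. Their main result \cite[Theorem 3]{source} is that, for nondegenerate thresholds, the invariant measures concentrate on the equilibria of the mean dynamics. They verify that the dynamics are a stochastic approximation of a differential inclusion, find its Birkhoff center through a global stability analysis, and apply a theorem of Roth and Sandholm \cite{roth}. Their later work on imitators follows the same route \cite{mixed,imitation}. We know of no other proof of the theorem.

Is the passage to continuous time needed? We show that it is not. An invariant measure gives no mass to transient states, so it suffices to find, from each state, \emph{one} sequence of best responses that ends in an absorbing state. We build the sequence in two steps. First, the number of agents taking the action is moved to a value where it crosses the number who want to take it. Then the unsatisfied agents are removed by swaps that restore this value.

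The ingredients have precedents. Deducing convergence from the existence of best-response paths is the weak acyclicity method of Young \cite{young}. Dindo\v{s} and Mezzetti \cite{dindos} proved convergence of better replies in aggregative games with quasi-concave payoffs when, near each stable equilibrium, actions are substitutes for all players or complements for all. Separation of the thresholds plays a similar role here. Kearns and Mansour \cite{kearns} used the crossing of an aggregate response with the diagonal to compute approximate equilibria. Babichenko \cite{babichenko} gave a best-reply dynamic that spends almost all its time at approximate equilibria of large binary anonymous games with small influence. Closest to our argument is the work of Vanelli, Arditti, Como, and Fagnani \cite{vanelli}. Up to normalization and ties, our conditions \eqref{eq:absorbing} and \eqref{eq:crossing} are their equilibrium condition and their inequality (20). They do not study reachability, which is the step we add.

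Our contribution is threefold.
\emph{i)} Under the update rule of \cite{source}, if the thresholds of any two subpopulations differ by more than $1/\N$, the population is almost surely absorbed, within $1/\N$ of an equilibrium of the mean dynamics--\textbf{Lemmas \ref{lem:reach}} and \textbf{\ref{lem:close}} and \textbf{Theorem \ref{thm:main}}.
\emph{ii)} The main theorem of \cite{source} follows, with its limit attained at a finite population size and its nondegeneracy assumption reduced to distinct thresholds--\textbf{Corollary \ref{cor:source}}.
\emph{iii)} Under the full assumption of \cite{source} and for large $\N$, the other update rules considered there admit only fluctuations of amplitude at most $2/\N$--\textbf{Proposition \ref{prop:variants}}.

\subsection*{Notations}
We write $[n]=\{1,\ldots,n\}$, and $|\Sp|$ for the size of a finite set $\Sp$. Vectors are in boldface, and distances between them are Euclidean. For a vector $\x$ with entries $x_p$, the scalar $x=\sum_p x_p$ is its \emph{total}.

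\section{Problem Formulation}
We use the model of \cite{source}. There are $\N$ agents, each playing $\A$ or $\B$, divided into $\PP$ subpopulations. Subpopulation $p\in[\PP]$ has $\N\rho_p>0$ members and a threshold $\tau_p\in(0,1)$, and it is either coordinating or anticoordinating. One of the two kinds may be absent. The proportions and thresholds are fixed, and $\N$ ranges over the set $\mathcal{N}$ of sizes for which every $\N\rho_p$ is an integer.

At each time step, one agent is drawn uniformly and independently of the past. She observes $z$, the number of \emph{other} $\A$-players divided by $\N$. If she belongs to subpopulation $p$, she then plays
\begin{equation}\label{eq:rule}
\begin{cases}
\A & \text{if $p$ is coordinating and } z\geq\tau_p,\\
\A & \text{if $p$ is anticoordinating and } z\leq\tau_p,\\
\B & \text{otherwise.}
\end{cases}
\end{equation}

The \emph{population state} is the vector $\x\in\Xs=\prod_p[0,\rho_p]$, where $\N x_p$ is the number of $\A$-players in subpopulation $p$. Members of a subpopulation are interchangeable, so the state is a Markov chain on a finite subset of $\Xs$. We call this chain the \emph{discrete population dynamics}.

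\begin{definition}
A set of states is \textbf{\emph{positively invariant}} if the chain cannot leave it. A minimal nonempty such set is a \textbf{\emph{closed class}}. A closed class is an \textbf{\emph{absorbing state}} if it is a singleton, and a \textbf{\emph{fluctuation set}} otherwise. Its \emph{amplitude} is the difference between its largest and smallest totals.
\end{definition}

\begin{assumption}\label{ass:distinct}
The thresholds $\tau_1,\ldots,\tau_{\PP}$ are distinct.
\end{assumption}

Let $d>0$ be the smallest gap between two thresholds, with $d=1$ if $\PP=1$. Where do the invariant measures of the chain put their mass when $\N$ is large?

\section{Background}
The only external result we use is the following.

\begin{fact}[{\cite[Chapter 1]{norris}}]\label{fact}
A finite Markov chain almost surely enters a closed class in finite time. Each of its invariant probability measures is supported on the union of the closed classes.
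\end{fact}

The mean dynamics are needed only to name the limit points. Let $\Br_p(\tau_p)=[0,\rho_p]$. For $z\neq\tau_p$, let $\Br_p(z)$ be $\{\rho_p\}$ if \eqref{eq:rule} selects $\A$ and $\{0\}$ if it selects $\B$. The \emph{continuous-time population dynamics} of \cite{source} are $\dot x_p\in\Br_p(x)-x_p$. Thus $\x\in\Xs$ is an \emph{equilibrium} if and only if
\begin{equation}\label{eq:equilibrium}
x_p\in\Br_p(x)\quad\text{for all }p\in[\PP].
\end{equation}

\begin{definition}
A state is \textbf{\emph{clean-cut}} if, for some $i,j\geq0$, its $\A$-players are exactly the $i$ anticoordinating subpopulations with the highest thresholds and the $j$ coordinating subpopulations with the lowest thresholds. An equilibrium is \textbf{\emph{anticoordinator-driven}} (resp. \textbf{\emph{coordinator-driven}}) if its total is the threshold of an anticoordinating (resp. coordinating) subpopulation. The sets of clean-cut, anticoordinator-driven, and coordinator-driven equilibria are $\Q^c$, $\Q^a$, and $\Q^o$.
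\end{definition}

Under Assumption \ref{ass:distinct}, an equilibrium with total $\tau_p$ has all entries except $x_p$ fixed by \eqref{eq:equilibrium}, and then $x_p$ is fixed by the total. So the three sets are finite, and they are the sets listed entry by entry in \cite{source}.

The theorem of \cite{source} concerns one of three sets, according to the composition of the population:
\begin{itemize}
\item $\BC_{\mathrm M}=\Q^c\cup\Q^a\cup\Q^o$ for a mixed population;
\item $\BC_{\mathrm C}=\Q^c\cup\Q^o$ for coordinators only;
\item $\BC_{\mathrm A}=\{\bm q\}$ for anticoordinators only.
\end{itemize}
In the last case, with the labeling $\tau_1>\cdots>\tau_{\PP}$ and with $\eta_p=\rho_1+\cdots+\rho_p$, $\eta_0=0$, the vector $\bm q$ has entries
\begin{equation}\label{eq:q}
q_p=\min\big\{\rho_p,\max\{0,\tau_p-\eta_{p-1}\}\big\}.
\end{equation}
The theorem is stated there under Assumption \ref{ass:distinct} together with the following one, which we need only in Proposition \ref{prop:variants}.

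\begin{assumption}\label{ass:generic}
No threshold is the total of a clean-cut state.
\end{assumption}

\section{The analysis of the discrete dynamics}
\subsection{Intuition and example}
\begin{example}\label{ex:path}
Take the population of \cite[Example 3]{source} with $\N=20$. It has $12$ anticoordinators with threshold $0.85$, $6$ coordinators with threshold $0.75$, and $2$ coordinators with threshold $0.35$. Start with $(12,4,0)$ $\A$-players in these groups.

Everyone prefers $\A$ on seeing $16$ or $17$ other $\A$-players, so we can move up to $(12,6,0)$, which has $18$. Now the last two coordinators are unsatisfied. When one of them switches to $\A$, the count overshoots to $19$, and an anticoordinator can switch to $\B$. This swap restores the count and leaves both agents satisfied. A second swap gives $(10,6,2)$, which is absorbing. Its state $(0.5,0.3,0.1)$ is at distance $1/\N$ from the equilibrium $(0.45,0.3,0.1)\in\Q^a$.
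\end{example}

\subsection{Response sets}
A \emph{profile} is the set $\Sp\subseteq[\N]$ of agents playing $\A$. For an integer $k$, let $\R_k$ be the set of agents for whom \eqref{eq:rule} selects $\A$ at $z=k/\N$, and let $r_k=|\R_k|$.

In a profile of size $k$, a $\B$-player observes $k/\N$ and an $\A$-player observes $(k-1)/\N$. So exactly the following switches have positive probability:
\begin{itemize}
\item an agent in $\R_k\setminus\Sp$ can \emph{join} $\Sp$;
\item an agent in $\Sp\setminus\R_{k-1}$ can \emph{leave} $\Sp$.
\end{itemize}
We call these agents \emph{unsatisfied}. Every switch changes the population state. Hence a profile of size $k$, and with it its state, is absorbing if and only if
\begin{equation}\label{eq:absorbing}
\R_k\subseteq\Sp\subseteq\R_{k-1}.
\end{equation}
Comparing sizes gives our main tool: in any profile of size $k$,
\begin{equation}\label{eq:count}
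\begin{aligned}
r_k>k\ &\Longrightarrow\ \text{some agent can join},\\
r_{k-1}<k\ &\Longrightarrow\ \text{some agent can leave}.
\end{aligned}
\end{equation}

\subsection{Reaching an absorbing state}
If $\N>1/d$, the interval $[(k-1)/\N,k/\N]$ contains at most one threshold. Then $\R_{k-1}$ and $\R_k$ differ by at most one subpopulation, so \emph{one of them contains the other}.

\begin{lemma}\label{lem:reach}
Under Assumption \ref{ass:distinct} and for $\N>1/d$, from every profile some finite sequence of switches leads to an absorbing profile.
\end{lemma}

All proofs are in the appendix. This one follows Example \ref{ex:path}: it moves monotonically to a size $k$ with
\begin{equation}\label{eq:crossing}
r_k\leq k\leq r_{k-1},
\end{equation}
and then performs swaps.

\section{The link to the continuous-time dynamics}
Condition \eqref{eq:absorbing} is a discrete form of \eqref{eq:equilibrium}. The two can differ only in the one subpopulation whose threshold is next to the total.

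\begin{lemma}\label{lem:close}
Under Assumption \ref{ass:distinct} and for $\N>1/d$, every absorbing state is within distance $1/\N$ of $\Q^c\cup\Q^a$.
\end{lemma}

\section{The asymptotic behavior of the discrete population dynamics}
The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Consider the discrete population dynamics with rule \eqref{eq:rule}. Under Assumption \ref{ass:distinct}, for every $\N\in\mathcal N$ with $\N>1/d$,
\begin{enumerate}
\item there is no fluctuation set, and from every initial state the chain is almost surely absorbed in finite time;
\item every invariant probability measure is supported on states within distance $1/\N$ of $\Q^c\cup\Q^a$.
\end{enumerate}
\end{theorem}

Part 1 implies that the amplitude of the fluctuations vanishes, which is \cite[Corollary 4]{source}. Part 2 implies \cite[Theorem 3]{source}, in the following stronger form.

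\begin{cor}\label{cor:source}
Suppose that Assumption \ref{ass:distinct} holds. For each $\N\in\mathcal N$, let $\mu^{1/\N}$ be any invariant probability measure of the discrete population dynamics. Let $\bm{\mathcal O}$ be an open set containing $\BC_{\mathrm M}$, $\BC_{\mathrm C}$, or $\BC_{\mathrm A}$, according as the population is mixed, coordinating, or anticoordinating. Then $\mu^{1/\N}(\bm{\mathcal O})=1$ for all sufficiently large $\N\in\mathcal N$. In particular, $\mu^{1/\N}(\bm{\mathcal O})\to1$.
\end{cor}

The same holds if $\bm{\mathcal O}$ is instead required to contain the Birkhoff center of the continuous-time dynamics, since every equilibrium is a recurrent point.

\begin{example}
The condition $\N>1/d$ cannot be relaxed to $\N\geq1/d$. Take two anticoordinators with threshold $1/3$ and one coordinator with threshold $2/3$, so that $\N=3=1/d$. If the coordinator plays $\B$, the other two are satisfied only with $\A$, and then she wants to switch. If she plays $\A$, she is satisfied only when both others play $\A$, and then they want to switch. So no state is absorbing. Similarly, each of the two fluctuation sets in \cite[Example 1]{roohi} involves a coordinating and an anticoordinating threshold exactly one agent apart.
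\end{example}

Remarks 3 and 4 of \cite{source} extend its theorem to other update rules. These can produce small fluctuations at arbitrarily large sizes, but the same path argument confines them. Let $\gamma$ be the minimum of $d$ and all distances between a threshold and the total of a clean-cut state.

\begin{prop}\label{prop:variants}
Modify rule \eqref{eq:rule} in one or both of the following ways: (a) agents count themselves in $z$; (b) ties $z=\tau_p$ are all resolved in favor of $\B$, or all by a fair coin. Under Assumptions \ref{ass:distinct} and \ref{ass:generic}, for every $\N\in\mathcal N$ with $\N>2/\gamma$, each closed class lies within distance $1/\N$ of one point of $\Q^c\cup\Q^a$ and has amplitude at most $2/\N$. Consequently, the conclusion of Corollary \ref{cor:source} holds for these rules.
\end{prop}

\begin{remark}
Fluctuations around $6/7$ are reported in \cite[Example 4]{source} for $\N=28$ and $56$. There $d=0.036$, so by Theorem \ref{thm:main} they cannot be perpetual under rule \eqref{eq:rule}. For $\N=28$, one checks directly that $(2,3,0,6,8,3,3)/28$ is absorbing. If agents count themselves, this state and $(2,2,0,6,8,3,3)/28$ form a two-state cycle. This effect of self-counting was noted in \cite{roohi}.
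\end{remark}

\section{Concluding Remarks}
We proved the concentration theorem of \cite{source} by constructing best-response paths in the finite population. Under rule \eqref{eq:rule} with distinct thresholds, perpetual fluctuations are possible only when $\N\leq1/d$.

The argument does not describe the trajectories of the continuous-time dynamics, which are analyzed in \cite{source}, and we have not estimated the absorption time. It also uses that all agents respond to one common count, so it does not apply as it stands to structured populations.

\section*{Appendix--Proofs}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:reach}}
\begin{proof}
\textit{Step 1) Reaching a size that satisfies \eqref{eq:crossing}.} Let the initial size be $l$.

If $r_l>l$, use \eqref{eq:count} to let agents join until the first size $k$ with $r_k\leq k$. This happens at $k=\N$ at the latest. We did not stop at $k-1$, so $r_{k-1}\geq k$.

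Otherwise, if $r_{l-1}<l$, let agents leave until the first size $k$ with $r_{k-1}\geq k$. This happens at $k=0$ at the latest. We did not stop at $k+1$, so $r_k\leq k$.

In the remaining case, take $k=l$.

\textit{Step 2) Swapping.} One of $\R_k$ and $\R_{k-1}$ contains the other, so \eqref{eq:crossing} gives $\R_k\subseteq\R_{k-1}$. Suppose that the current profile $\Sp$, of size $k$, has an unsatisfied agent $i$.
\begin{itemize}
\item If $i\in\R_k\setminus\Sp$, let her join. The size is now $k+1>r_k$, so some agent outside $\R_k$ can leave. Let that agent leave.
\item If $i\in\Sp\setminus\R_{k-1}$, let her leave. The size is now $k-1<r_{k-1}$, so some agent in $\R_{k-1}$ can join. Let that agent join.
\end{itemize}
In both cases the size is again $k$, the agent who joined is in $\R_{k-1}$, and the agent who left is outside $\R_k$. So both are satisfied. Every other agent has the same strategy and the same observation as before. Hence the number of unsatisfied agents has decreased. Repeat until it is zero.
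\end{proof}

\subsection{Proof of Lemma \ref{lem:close}}
\begin{proof}
Let $\Sp$ have size $k$ and satisfy \eqref{eq:absorbing}, and let $\x$ be its state. If $\Sp=\R_k$, then $\x$ is clean-cut and satisfies \eqref{eq:equilibrium}, so $\x\in\Q^c$.

Otherwise $\Sp$ meets $\R_{k-1}\setminus\R_k$. This set is then a single anticoordinating subpopulation $p$, with $(k-1)/\N\leq\tau_p<k/\N$ and $x_p\geq1/\N$. Lower $x_p$ by $k/\N-\tau_p\leq1/\N$ to obtain $\y\in\Xs$ with total $\tau_p$. Every other subpopulation plays what \eqref{eq:rule} selects at $k/\N$, and its threshold is outside $[\tau_p,k/\N]$. So $\y$ satisfies \eqref{eq:equilibrium}, and $\y\in\Q^a$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
By Lemma \ref{lem:reach}, every closed class contains an absorbing state. By minimality, it consists of that state alone. Fact \ref{fact} and Lemma \ref{lem:close} now give both parts.
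\end{proof}

\subsection{Proof of Corollary \ref{cor:source}}
\begin{proof}
An open set containing the finite set $\Q^c\cup\Q^a$ contains all states within $1/\N$ of it once $\N$ is large. By Theorem \ref{thm:main}, it remains to check that $\Q^c\cup\Q^a\subseteq\bm{\mathcal O}$. This is immediate for a mixed population, and also for coordinators, where $\Q^a=\emptyset$.

For anticoordinators, let $\x$ satisfy \eqref{eq:equilibrium} and fix $p$. If $x<\tau_p$, subpopulations $1,\ldots,p$ all play $\A$, so $x_p=\rho_p$ and $\eta_p\leq x<\tau_p$. If $x>\tau_p$, subpopulations $p,\ldots,\PP$ all play $\B$, so $x_p=0$ and $\tau_p<x\leq\eta_{p-1}$. If $x=\tau_p$, then $x_p=\tau_p-\eta_{p-1}\in[0,\rho_p]$. In each case $x_p$ equals \eqref{eq:q}, so $\x=\bm q$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:variants}}
\begin{proof}
Let $\R_k$ now be the set of agents who choose $\A$ with positive probability on observing $k/\N$. As before, each $\R_k$ is the profile of a clean-cut state, and consecutive sets differ by at most one subpopulation. Since $\gamma>2/\N$,
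\begin{equation}\label{eq:far}
r_k=k\ \Longrightarrow\ \text{no threshold is within $2/\N$ of $k/\N$},
\end{equation}
and in that case $\R_{k-1}=\R_k=\R_{k+1}$.

\textit{Step 1) A profile satisfying \eqref{eq:absorbing} is reachable.} If agents do not count themselves, all switches in the proof of Lemma \ref{lem:reach} still have positive probability. If they do, joins are unaffected, and at size $l$ any $\A$-player outside $\R_l$ can leave. We check the departures used in that proof.

In the descent, a departure is made at sizes $l$ with $r_l\leq l$ and $r_{l-1}<l$. By \eqref{eq:far}, $r_l\neq l$. So $r_l<l$, and someone can leave.

In a swap, an agent leaving at size $k$ is outside $\R_{k-1}\supseteq\R_k$, as required. An agent leaving at size $k+1$ is outside $\R_k$, so it suffices to show that $\R_{k+1}=\R_k$. If $\R_{k-1}=\R_k$, this follows from \eqref{eq:crossing} and \eqref{eq:far}. Otherwise one subpopulation changes its response between $k-1$ and $k$. It changes only once, and $d>2/\N$, so none changes between $k$ and $k+1$.

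\textit{Step 2) From there the chain is confined.} Let $\Sp$ have size $k$ and satisfy \eqref{eq:absorbing}. If $\Sp=\R_k$, then by \eqref{eq:far} its state is absorbing under every variant and lies in $\Q^c$.

Otherwise $\R_{k-1}\setminus\R_k$ is an anticoordinating subpopulation $p$, and
\[
r_k\leq k-1\leq\N\tau_p\leq k\leq r_{k-1}.
\]
So replacing $x_p$ by $\tau_p-r_k/\N\in[0,\rho_p]$ in the state of $\Sp$ gives a point $\y\in\Q^a$. Let $\bm{\mathcal T}$ be the set of states that agree with $\y$ outside entry $p$ and satisfy $|x-\tau_p|\leq1/\N$. It contains the state of $\Sp$ and lies within $1/\N$ of $\y$.

In $\bm{\mathcal T}$, all observations are within $2/\N$ of $\tau_p$. As $d>2/\N$, no agent outside subpopulation $p$ can switch. A member of $p$ can join only if $x\leq\tau_p$ and can leave only if $x\geq\tau_p$. Thus $\bm{\mathcal T}$ is positively invariant.

By Step 1, every closed class contains such an absorbing state or meets such a set $\bm{\mathcal T}$. By minimality, it equals that state or is contained in $\bm{\mathcal T}$. This gives both bounds. The last claim follows from Fact \ref{fact}, as in the proof of Corollary \ref{cor:source}.
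\end{proof}

\end{document}
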